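# The minimax constant for the drift of an ergodic diffusion on neighbourhoods of unbounded radius

Claude

*Autonomous unpublished manuscript*

## Abstract

A scalar ergodic diffusion with a fixed starting point is observed continuously up to time $T$. Its drift is estimated at one point, under the weak Hölder condition of Galtchouk and Pergamenshchikov with exponent $\beta\in(1,2)$ and vanishing constant. On neighbourhoods of shrinking or fixed radius, the normalized minimax absolute error is known to tend to $\mathbb E|\xi|$, $\xi\sim\mathcal N(0,1)$. We keep a fixed bound on a compact interval containing the starting and estimation points, and let the radius grow elsewhere. The constant stays $\mathbb E|\xi|$ below an explicit critical radius of order $\sqrt{\ln T}$. Above it, even if only ergodicity is required outside the interval, the constant is exactly $\kappa\,\mathbb E|\xi|$ with $\kappa=\max_{x>0}\sqrt{2\pi x}\,e^{-x}I_0(x)=1.175\ldots$. One estimator attains both constants. For the quadratic loss on the largest class the rate itself changes: the normalized minimax risk is equivalent to $\frac{2(\beta-1)}{e(2\beta+1)}\ln T$. The main tool is a sharp inequality for negative moments of local time.

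*Key words:* Asymptotic efficiency; Drift; Ergodic diffusion; Local time; Metastability; Minimax

## 1 Introduction

Let $(X_t)$ be a continuously observed solution of

$$dX_t=S(X_t)\,dt+dW_t,\qquad 0\le t\le T,\tag{1}$$

where $W$ is a standard Brownian motion and $X_0$ is deterministic. The process is ergodic with invariant density $q_S$, and the quantity to be estimated is $S(x_0)$.

Kernel estimators for this model go back to Banon (1978) and Pham (1981). Sharp constants for integrated risks were found by Dalalyan and Kutoyants (2002) and Dalalyan (2005). For the absolute error at a point, Galtchouk and Pergamenshchikov (2006) worked on a weak Hölder neighbourhood shrinking to its centre. They showed that the minimax risk, normalized by $\sqrt{2q_S(x_0)}\,T^{\beta/(2\beta+1)}$, tends to $\mathbb E|\xi|$. Brua (2008) obtained the same constant for a fixed radius (see remark 2.1). Galtchouk and Pergamenshchikov (2015) extended it to discrete data, for drifts which agree with the centre outside a compact set.

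On all these neighbourhoods the process mixes uniformly, so the time spent near $x_0$ is asymptotically deterministic. Without such an assumption, Spokoiny (2000) gave risk bounds in terms of the random occupation time. Mixed normal limits are known in null recurrent models (Delattre and Hoffmann (2002), Höpfner and Zeller (2017)). We know of no exact pointwise minimax constant for a class of ergodic drifts without uniform mixing.

The passage from a shrinking radius to a fixed one suggests asking how large the radius can be. One might expect no limit, since the estimators use only the path near $x_0$ and the normalization already accounts for $q_S(x_0)$. There is a limit, of order $\sqrt{\ln T}$, and we determine it for every centre. A larger neighbourhood contains drifts with a distant second well, which holds the process for times of order $T$. The information collected at $x_0$ then remains random.

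For the absolute error this costs a universal factor $1.175\ldots$, and no other ergodic behaviour far from $x_0$ costs more. To prove this we maximize negative moments of local time over all ergodic diffusions (1) and show that a two-state limit is extremal. We find the exact factor for every loss $|x|^r$ with $0<r<2$. At $r=2$ it becomes logarithmic, and we compute its equivalent.

Section 2 defines the neighbourhoods, the risk and the critical radius. The results are stated in section 3 and proved in section 4.

## 2 Statement of the problem

Put $U_S(x)=-2\int_{x_0}^xS(z)\,dz$, and let $\mathcal E$ be the set of locally Lipschitz functions $S$ with $\int e^{-U_S}<\infty$. For $S\in\mathcal E$, the Cauchy–Schwarz inequality shows that $e^{U_S}$ is not integrable at either infinity. The solution of (1) is therefore nonexplosive and positive recurrent, and $q_S(x_0)=1/\int e^{-U_S}$.

Fix $\beta\in(1,2)$, $B>0$, and a compact interval $K$ containing $X_0$ and $[x_0-1,x_0+1]$. Set

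$$h=h_T=T^{-1/(2\beta+1)},\qquad \varphi_T=T^{\beta/(2\beta+1)},\qquad \Omega_h(f)=\int_{-1}^1\big(f(x_0+zh)-f(x_0)\big)\,dz .$$

As in Brua (2008), the centre $S_0$ belongs to the class $\Sigma_{L,M}$, $0<M<L$, of functions with $|S_0(0)|\le L$ whose difference quotients lie in $[-L,-M]$. We assume throughout that

$$\Omega_h(S_0)=o(h^\beta)\quad\text{as } h\to0,\tag{2}$$

which follows from Brua's "zero-constant" Hölder condition on $\dot S_0$.

For $0\le\delta<1$ and $B\le R\le\infty$, let $\mathcal U_T(\delta,R)$ be the set of $S=S_0+D\in\mathcal E$ such that $D$ is differentiable and

$$|\Omega_{h_T}(D)|\le\delta h_T^\beta,\qquad \sup_K(|D|+|\dot D|)\le B,\qquad \sup_{\mathbb R}(|D|+|\dot D|)\le R.\tag{3}$$

For $R=\infty$, the only requirement outside $K$ is that $D$ be differentiable and $S\in\mathcal E$. For $r>0$, the risk of an estimator $\tilde S$ is

$$\mathcal R^{(r)}_T(\tilde S;\delta,R)=\sup_{S\in\mathcal U_T(\delta,R)}\mathbb E_S\Big|\sqrt{2q_S(x_0)}\,\varphi_T\,\big(\tilde S-S(x_0)\big)\Big|^r .$$

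**Remark 2.1** The weak Hölder condition in (3) is imposed at the scale $h_T$, as in Galtchouk and Pergamenshchikov (2015, definition 2.1). Brua (2008) writes it for every $h>0$, but his upper bound uses only the scale $h_T$, and the alternatives in his lower bound are built for that scale. The single-scale reading is necessary. If the condition held at all scales, then by lemma 4.6 the estimator $Z_{kh}$ of section 3 would have absolute risk at most $C(k^{-1/2}+\delta k^\beta)+o(1)$ for each fixed $k\ge1$. This is below $\mathbb E|\xi|$ for large $k$ and small $\delta$. With the single-scale reading, Brua's problem is the case $r=1$, $R=B<M$.

Write $U_0=U_{S_0}$ and $\gamma_0=3/(2\beta+1)<1$. The *critical radius* is

$$R_T^*=\inf_{a,b}\ \max\left\{\frac{\gamma_0\ln T-U_0(a)}{2|a-x_0|},\ \frac{\ln T+U_0(b)-U_0(a)}{2|b-a|}\right\},\tag{4}$$

where the infimum is over pairs with $a$ strictly between $x_0$ and $b$. It is the least size of $D$ that lets the potential rise by $\gamma_0\ln T$ and then fall by $\ln T$. Lemma 4.3 shows that $R_T^*\asymp\sqrt{\ln T}$. If $S_0(x)/x\to-\omega$ as $|x|\to\infty$, as for an Ornstein–Uhlenbeck centre, then

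$$R_T^*\sim\frac13\left(2+\sqrt{\frac{2\beta+10}{2\beta+1}}\right)\sqrt{\omega\ln T}.\tag{5}$$

## 3 Main results

For $0<p<1$ define

$$\kappa_p=\max_{s>0}\ \frac{s^{-p}}{\Gamma(p)}\int_0^1t^{p-1}(1-t)^{-p}e^{-t/s}\,dt,\tag{6}$$

and put $\kappa_p=\infty$ for $p\ge1$. The function of $s$ in (6) is $1+p^2s+o(s)$ near zero and vanishes at infinity, so $1<\kappa_p<\infty$ for $p<1$. In terms of the modified Bessel function $I_0$,

$$\kappa_{1/2}=\max_{x>0}\sqrt{2\pi x}\,e^{-x}I_0(x)=1.175\ldots$$

The number $\kappa_{1/2}/\sqrt{2\pi}=0.4688\ldots$ also occurs in an extremal problem for Bernoulli sums solved by Baillon, Cominetti and Vaisman (2016).

We begin with the lower bound. Its first assertion, which is known for $r=1$, is included for comparison.

**Theorem 3.1** *Let $r>0$, $0\le\delta<1$ and $B\le R_T\le\infty$. Then*

$$\liminf_{T\to\infty}\inf_{\tilde S}\mathcal R_T^{(r)}(\tilde S;\delta,R_T)\ge\mathbb E|\xi|^r,$$

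*the infimum being over all estimators. If $\liminf_{T\to\infty} R_T/R_T^*>1$, then*

$$\liminf_{T\to\infty}\inf_{\tilde S}\mathcal R_T^{(r)}(\tilde S;\delta,R_T)\ge\kappa_{r/2}\,\mathbb E|\xi|^r .$$

The sequential procedures of the papers cited above fix in advance the time to be spent near $x_0$. Here that time cannot be predicted, so we use all of it. Put $\nu=\ln T$ and $A_t^w=\int_0^t\mathbb I_{\{|X_u-x_0|\le w\}}du$. Let $Z_w$ be the projection on $[-\nu,\nu]$ of

$$\frac1{A_T^w}\int_0^T\mathbb I_{\{|X_t-x_0|\le w\}}\,dX_t,$$

with $Z_w=0$ if $A_T^w=0$. Our estimator widens the window when it has been visited too little:

$$S_T^*=\begin{cases}Z_h&\text{if }A_T^h\ge\nu^{-4}h^{-2},\\ Z_{\nu h}&\text{otherwise.}\end{cases}$$

It depends only on $\beta$ and $T$. Its risk is governed by the local time $\ell_t=\lim_{w\to0}A_t^w/(2w)$, for which we have the following nonasymptotic inequality.

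**Theorem 3.2** *Let $S\in\mathcal E$, $X_0=x_0$ and $0<p<1$. For every $T>0$,*

$$\mathbb E_S\,\ell_T^{-p}\le\kappa_p\,\big(q_S(x_0)\,T\big)^{-p}.$$

*No smaller constant is valid for all $S$ and $T$.*

This is not a property of general inverse subordinators. For $p=1/2$, the Poisson process would require a constant of at least $\sqrt\pi$.

**Theorem 3.3** *Let $0<r<2$. Then*

$$\limsup_{\delta\to0}\limsup_{T\to\infty}\mathcal R_T^{(r)}(S_T^*;\delta,\infty)\le\kappa_{r/2}\,\mathbb E|\xi|^r .$$

*If $R_T\ge B$ and $\limsup_{T\to\infty} R_T/R_T^*<1$, then*

$$\limsup_{\delta\to0}\limsup_{T\to\infty}\mathcal R_T^{(r)}(S_T^*;\delta,R_T)\le\mathbb E|\xi|^r .$$

Thus $S_T^*$ is asymptotically efficient on both sides of the critical radius. For the absolute error, the minimax constant jumps from $0.797\ldots$ to $0.937\ldots$. We do not determine it when $R_T/R_T^*\to1$.

For $r\ge2$, theorem 3.1 shows that the rate $\varphi_T$ is lost above the critical radius. The last result measures this loss for $r=2$ and $R=\infty$.

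**Theorem 3.4** *For every $0\le\delta<1$,*

$$\lim_{T\to\infty}\frac1{\ln T}\inf_{\tilde S}\mathcal R_T^{(2)}(\tilde S;\delta,\infty)=\frac{2(\beta-1)}{e\,(2\beta+1)} .$$

## 4 Proofs

We translate so that $x_0=0$, which changes only the bound on $|S_0(0)|$. Except in theorem 3.2, $T$ is large. The constants $c,C>0$ depend neither on $T$ nor on $S\in\mathcal U_T(\delta,\infty)$. We write

$$U=U_S,\quad q=q_S(0),\quad N=qT,\quad n=2hN=2q\varphi_T^2,\quad m(f)=\int fe^{-U},\quad J_w=[-w,w].$$

The drifts are uniformly bounded and Lipschitz on $K$, so $q\le C$. Let $\sigma_y=\inf\{t:\ell_t>y\}$. In particular, $\sigma_0$ is the hitting time of $0$.

### 4.1 Preliminary results

For bounded measurable $f$, define $g_f$ by $g_f(0)=0$ and

$$\dot g_f(x)=2e^{U(x)}\int_x^\infty fe^{-U}\quad(x>0),\qquad \dot g_f(x)=-2e^{U(x)}\int_{-\infty}^xfe^{-U}\quad(x<0).$$

Then $\frac12\ddot g_f+S\dot g_f=-f$ almost everywhere, and $\dot g_f$ jumps by $2m(f)$ at $0$. The Itô–Tanaka formula gives

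$$\int_0^tf(X_u)\,du=m(f)\,\ell_t+g_f(X_0)-g_f(X_t)+\int_0^t\dot g_f(X_u)\,dW_u.\tag{7}$$

If $f$ vanishes outside $J_w$ with $w\le1$, then

$$|\dot g_f|\le Cw\|f\|_\infty\mathbb I_{J_w},\qquad |g_f|\le Cw^2\|f\|_\infty.\tag{8}$$

**Lemma 4.1** *(i) One has $\mathbb E\sigma_y\le(y+C)/q$, and $\mathbb E\int_{\sigma_0}^{\sigma_y}f(X_t)\,dt\le y\,m(f)$ for $f\ge0$.*

*(ii) Let $w\le1$ and $\mathbb I_{J_w}\le f\le C\,\mathbb I_{J_w}$. Outside an event of probability at most $2e^{-1/\sqrt w}$, for all $t\ge0$,*

$$\Big|\int_0^tf(X_u)\,du-m(f)\ell_t\Big|\le C\sqrt w+Cw\int_0^tf(X_u)\,du .$$

*Proof.* If $f\ge0$ then $g_f\ge0$. Moreover $m(1)=1/q$ and $g_1(X_0)\le C/q$. So (i) follows from (7) by localization and monotone convergence.

For (ii), the martingale $Y$ in (7) satisfies $\langle Y\rangle_t\le Cw^2\int_0^tf(X_u)du$ by (8). The exponential martingale inequality gives $|Y_t|\le\sqrt w+\langle Y\rangle_t/(2w)$ for all $t$, outside an event of the stated probability. □

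The process $\sigma_y-\sigma_0$ is a subordinator. Let $\psi$ be its Laplace exponent and $\Pi(t)$ the mass its Lévy measure gives to $(t,\infty)$. The function $u(x)=\mathbb E_xe^{-\lambda\sigma_0}$ solves $(e^{-U}\dot u)'=2\lambda ue^{-U}$ off $0$, with $e^{-U}\dot u\to0$ at $\pm\infty$, and $\psi(\lambda)=\frac12(\dot u(0-)-\dot u(0+))$; see Itô and McKean (1965, sections 4.6 and 6.2). Hence $\psi(\lambda)=\lambda m(u)$, so the subordinator has mean $1/q$ and no drift. Integration by parts and the Cauchy–Schwarz inequality give the Dirichlet principle

$$\psi(\lambda)=\min\big\{m(\tfrac12\dot f^2+\lambda f^2):\ f\text{ bounded, absolutely continuous},\ f(0)=1\big\}.\tag{9}$$

By Krein's theory (Knight (1981), Kotani and Watanabe (1982)), $\psi$ is a *complete Bernstein function*: its Lévy measure has a completely monotone density. We use three facts about this class, from Schilling, Song and Vondraček (2012, chapters 6 and 7).

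* It is closed under pointwise limits.
* If $\psi$ belongs to it and $\psi(\lambda)=o(\lambda)$ at infinity, then $\psi(\lambda)/\lambda$ is the Laplace transform of a completely monotone function.
* Its nonzero members are exactly the functions
$$\psi(\lambda)=\exp\Big(c_0+\int_0^\infty\Big(\frac t{1+t^2}-\frac1{\lambda+t}\Big)\alpha(t)\,dt\Big),\qquad c_0\in\mathbb R,\quad 0\le\alpha\le1.\tag{10}$$

The rescaled subordinator $(\sigma_{Ny}-\sigma_0)/T$ has exponent

$$\psi_T(\lambda)=N\psi(\lambda/T),\qquad\text{with}\quad\psi_T(\lambda)\le\lambda,\quad\dot\psi_T(0+)=1 .$$

**Lemma 4.2** *Suppose that along a sequence of pairs $(T,S)$ one has $N\to\infty$ and $\psi_T\to\psi_\infty$ pointwise. Let $\sigma^\infty$ be a subordinator with exponent $\psi_\infty$. Then $\ell_T/N$ converges in law to $\Lambda=\inf\{y:\sigma_y^\infty>1\}\in(0,\infty]$.*

*Proof.* By lemma 4.1, $\sigma_0/T\to0$ in probability, so $\sigma_{Ny}/T\to\sigma_y^\infty$ in law. The Lévy measure of $\sigma^\infty$ has a density, hence $\mathbb P(\sigma_y^\infty=1)=0$ for all but at most one $y$. Finally, $\{\ell_T/N\le y\}=\{\sigma_{Ny}/T\ge1\}$. □

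If $(\ell_t)$ is the inverse of a subordinator started at $0$ with exponent $\psi\ne0$, its value at an independent exponential time of rate $\lambda$ is exponential with rate $\psi(\lambda)$. Thus, for $0<p<1$,

$$\int_0^\infty e^{-\lambda t}\,\mathbb E\,\ell_t^{-p}\,dt=\Gamma(1-p)\,\psi(\lambda)^p/\lambda.\tag{11}$$

Let $\Lambda_s$ denote $\Lambda$ when $\psi_\infty(\lambda)=\lambda/(1+s\lambda)$, so that $\Lambda_0=1$. For $s>0$ the right side of (11) is $\Gamma(1-p)\lambda^{p-1}(1+s\lambda)^{-p}$. Inverting it shows that $\mathbb E\Lambda_s^{-p}$ is the function maximized in (6). Also, the first jump of $\sigma^\infty$ comes at an exponential time and exceeds $1$ with positive probability, so $\mathbb E\Lambda_s^{-p}=\infty$ for $p\ge1$. In all cases,

$$\sup_{s>0}\mathbb E\Lambda_s^{-p}=\kappa_p.\tag{12}$$

**Lemma 4.3** *One has $R_T^*\asymp\sqrt\nu$. Any pair at which the maximum in (4) is at most $R_T^*+1$ satisfies $|a|\asymp|b-a|\asymp\sqrt\nu$. If $S_0(x)/x\to-\omega$, then (5) holds.*

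*Proof.* By symmetry, consider $0<a<b$. The second quotient in (4) is at least

$$\frac{\nu}{2(b-a)}+\frac M2(a+b)-C,$$

and the first is at least $\gamma_0\nu/(2a)-La/2-C$. Taking $b=2a=2\sqrt\nu$ gives $R_T^*\le C\sqrt\nu$. The first two assertions follow.

If $U_0(x)\sim\omega x^2$, put $a=x\sqrt{\nu/\omega}$ and $b-a=z\sqrt{\nu/\omega}$. We may restrict $x,z$ to a compact subset of $(0,\infty)$, so

$$\frac{R_T^*}{\sqrt{\omega\nu}}\longrightarrow\inf_{x,z>0}\max\Big\{\frac{\gamma_0-x^2}{2x},\ x+\frac{1+z^2}{2z}\Big\}.$$

The infimum is attained at $z=1$ and $3x^2+2x=\gamma_0$. It equals $(2+\sqrt{1+3\gamma_0})/3$. □

### 4.2 Proof of theorem 3.1

We first construct the unfavourable drift. Reducing a double well to two states through a Dirichlet principle is a standard idea in metastability; see Bovier and den Hollander (2015).

**Lemma 4.4** *There is $c_1>0$ with the following property. Let $\epsilon>0$, $s>0$ and $\gamma_0<\gamma<\min(1,\gamma_0+c_1\epsilon)$. For large $T$ there is a smooth $D_T$, vanishing on $K$, with $\sup(|D_T|+|\dot D_T|)\le(1+2\epsilon)R_T^*$, such that the drift $S_0+D_T$ satisfies*

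$$N=T^{\gamma+o(1)},\qquad \psi_T(\lambda)\to\frac\lambda{1+s\lambda}\quad(\lambda>0).$$

*Proof.* Put $R'=(1+\epsilon)R_T^*$ and take a pair as in lemma 4.3, say $0<a_0<b_0$. For large $T$ and some $c_1$ independent of $\epsilon$,

$$U_0(a_0)+2R'a_0\ge(\gamma_0+c_1\epsilon)\nu,\qquad 2R'(b_0-a_0)-U_0(b_0)+U_0(a_0)\ge(1+c_1\epsilon)\nu.\tag{13}$$

The function $U_0(x)+2R'x$ increases on $[0,\infty)$. Let $a\le a_0$ be the point where it equals $\gamma\nu$, so that $a\asymp\sqrt\nu$. Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. With $l=\nu^{1/4}$ and $0\le\theta\le R'$, set

$$D(x)=-R'\chi(x/l-1)+(R'+\theta)\,\chi\big((x-a)/l\big).$$

This function vanishes on $K$, and $|D|+|\dot D|\le R'(1+C/l)$.

The potential $U$ of $S_0+D$ has the following properties, uniformly in $\theta$.

* On $(-\infty,a]$, $U\ge U_0$.
* On $[0,a+l]$, $U(x)=U_0(x)+2R'x+O(\nu^{3/4})$. In particular $U=\gamma\nu+O(\nu^{3/4})$ on $[a,a+l]$.
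* On $[a+l,\infty)$, $U$ is strictly convex with $\dot U=\dot U_0-2\theta$. Beyond $C\sqrt\nu$, $U>0$ and $\dot U\ge1$.

Let $b$ minimize $U$ on $[a+l,\infty)$, and put

$$\rho=2\int_0^be^U,\qquad \mu=\int e^{-U}=1/q.$$

Both are continuous in $\theta$, and $\rho=T^{\gamma+o(1)}$ uniformly. For $\theta=0$ we have $U\ge U_0$, hence $\mu\le C$ and $\mu\rho=o(T)$. For $\theta=R'$, the convexity of $U_0$, the inequality $a\le a_0$ and (13) give

$$U(a+b_0-a_0)\le(\gamma-1-c_1\epsilon)\nu+O(\nu^{3/4}).$$

Since $|\dot U|\le C\sqrt\nu$ within distance $1$ of this point, $\mu\rho\ge T^{1+c_1\epsilon+o(1)}$. We can therefore choose $\theta$ so that $\mu\rho=sT$. Then

$$N=T/\mu=\rho/s=T^{\gamma+o(1)},\qquad\mu=T^{1-\gamma+o(1)} .$$

The integral of $e^{-U}$ outside $\mathcal W=\{x\ge a+l:U(x)\le0\}$ is $O(\sqrt\nu)=o(\mu)$. So $\mathcal W$ is a nonempty interval $[x_-,x_+]$ containing $b$, and $m(\mathbb I_{\mathcal W})\sim\mu$. As $\int_{\mathcal W}e^U=O(\sqrt\nu)$, we also have $2\int_0^{x_\pm}e^U\sim\rho$.

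In (9), take $f=1$ on $(-\infty,0]$ and $f=z\in[0,1]$ on $[x_-,\infty)$, with $\dot f$ proportional to $e^U$ in between. This gives

$$\psi(\lambda/T)\le(1+o(1))\min_{0\le z\le1}\Big\{\frac{(1-z)^2}\rho+\frac{\lambda\mu z^2}T\Big\}+O(\sqrt\nu/T).$$

Conversely, for any admissible $f$ put $z=\min(1,\min_{\mathcal W}|f|)$. Then $m(f^2)\ge z^2m(\mathbb I_{\mathcal W})$, and the Cauchy–Schwarz inequality gives $m(\dot f^2)\ge(1-z)^2/\int_0^{x_+}e^U$. This is the matching lower bound. Multiplying by $N$, we obtain

$$\psi_T(\lambda)\to\min_z\big\{(1-z)^2/s+\lambda z^2\big\}=\lambda/(1+s\lambda).\qquad\square$$

We now prove the theorem, for which it suffices to take $\delta=0$. For the first assertion let $S_T=S_0$ and $s=0$. For the second, fix $s>0$, choose $\epsilon>0$ with $(1+2\epsilon)R_T^*\le R_T$ for large $T$, and let $S_T=S_0+D_T$ be given by lemma 4.4. Below, $N$ and $n$ refer to $S_T$. In both cases

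$$\varepsilon_T:=\nu^2/(Nh^3)\to0 .$$

We use the perturbation of Galtchouk and Pergamenshchikov (2006). Let $V$ be a $C^1$ function supported in $[-1,1]$ with $V(0)=1$ and $\int V=2$. It can be chosen so that $v=\frac12\int_{-1}^1\max(V^2,1)$ is arbitrarily close to $1$. Let $\mathbb P_u$ be the law associated with the drift $S_T+uV(\cdot/h)$.

For $|u|\le ch$, this drift belongs to $\mathcal U_T(0,R_T)$, and its potential differs from that of $S_T$ by $O(h^2)$ uniformly. Hence $q$ and, by (9), $\psi$ change by factors $1+O(h^2)$.

Give $u$ the prior $\mathcal N(0,h^2/\nu^2)$. By Girsanov's theorem the log-likelihood is quadratic in $u$. The posterior is therefore Gaussian with variance $(Q_T+\nu^2/h^2)^{-1}$, where $Q_T=\int_0^TV^2(X_t/h)\,dt$. By Anderson's lemma (Ibragimov and Has'minskii (1981)), the posterior risk of any estimator is at least

$$\mathbb E|\xi|^r\,(Q_T+\nu^2/h^2)^{-r/2}.$$

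Since $S(0)$ is bounded on the class, we may restrict attention to uniformly bounded estimators. The values $|u|>ch$ then contribute $O(n^{r/2}e^{-c\nu^2})=o(1)$ to the normalized Bayes risk.

For $|u|\le ch$, apply lemma 4.1(ii) to $f=\max(V^2(\cdot/h),1)\mathbb I_{J_h}$. It gives $Q_T\le2hv(1+Ch)\ell_T+1$, except with probability at most $2e^{-1/\sqrt h}=o(\varepsilon_T^{r/2})$. Consequently,

$$\inf_{\tilde S}\mathcal R_T^{(r)}(\tilde S;0,R_T)\ge(1-o(1))\,v^{-r/2}\,\mathbb E|\xi|^r\inf_{|u|\le ch}\mathbb E_u\Big(\frac{\ell_T}N+\varepsilon_T\Big)^{-r/2}-o(1).\tag{14}$$

By lemma 4.2, $\ell_T/N\to\Lambda_s$ in law under $\mathbb P_{u_T}$ whenever $|u_T|\le ch$. By Fatou's lemma, the lower limit in (14) is at least $v^{-r/2}\,\mathbb E|\xi|^r\,\mathbb E\Lambda_s^{-r/2}$. Let $v\to1$, and use $\Lambda_0=1$ in the first case and (12) in the second. □

### 4.3 Proof of theorem 3.2

We maximize over the function $\alpha$ in (10). Optimizing over a density between $0$ and $1$ by counting sign changes is in the spirit of Markov's moment problem (Krein and Nudel'man (1977)), although our functional is nonlinear.

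Apply (10) to $\psi_T$ and to the identity function, for which $\alpha=1$. Using $\dot\psi_T(0+)=1$ and putting $\eta(s)=1-\alpha(1/s)$, we find that $\psi_T$ has the form

$$\Psi_\eta(\lambda)=\lambda\exp\Big(-\int_0^\infty\frac{\lambda\,\eta(s)}{1+\lambda s}\,ds\Big),\qquad0\le\eta\le1 .$$

Conversely, whenever this integral is finite, (10) shows that $\Psi_\eta$ and $\Psi_\eta^p$ are complete Bernstein functions. Since $\Psi_\eta^p\le\lambda^p$, the function $\Gamma(1-p)\Psi_\eta^p/\lambda$ is the Laplace transform of a completely monotone function $F_\eta$. In particular $F_\eta$ is positive, continuous, nonincreasing and integrable near $0$.

By (11) and monotonicity, $\mathbb E(\ell_T/N)^{-p}=F_\eta(1)$. We must show that $F_\eta(1)\le\kappa_p$.

If $\Psi_{\eta_k}\to\Psi_\eta$ pointwise, the continuity theorem for Laplace transforms gives $\int_0^tF_{\eta_k}\to\int_0^tF_\eta$ for all $t$. Monotonicity then gives $F_{\eta_k}(1)\to F_\eta(1)$. By truncation, it is therefore enough to treat the sets

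$$\mathcal K_b=\{\eta:0\le\eta\le\mathbb I_{(0,b)}\},\qquad b<\infty.$$

Each $\mathcal K_b$ is compact and metrizable in the weak-$*$ topology, and $\eta\mapsto F_\eta(1)$ is continuous on it. Let $\eta$ be a maximizer and write $F=F_\eta$.

*First variation.* Let $\zeta$ vanish near $0$ and satisfy $\eta+\zeta\in\mathcal K_b$. Put

$$c_\zeta=\int\frac{\zeta(s)}s\,ds,\qquad k_\zeta(t)=\int\frac{\zeta(s)}{s^2}e^{-t/s}\,ds .$$

The function $k_\zeta$ is bounded and integrable. Since $\frac\lambda{1+\lambda s}=\frac1s-\frac1{s(1+\lambda s)}$, comparison of Laplace transforms gives, for $0\le\epsilon\le1$,

$$F_{\eta+\epsilon\zeta}=e^{-p\epsilon c_\zeta}\Big(F+\sum_{j\ge1}\frac{(p\epsilon)^j}{j!}\,F*k_\zeta^{*j}\Big).$$

The series converges locally uniformly and both sides are continuous, so the identity holds at $t=1$. By maximality, the derivative at $\epsilon=0$ is nonpositive:

$$\int\frac{\zeta(s)}s\,G(s)\,ds\le0,\qquad G(s)=\frac1s\int_0^1e^{-(1-t)/s}F(t)\,dt-F(1).\tag{15}$$

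*One change of sign.* We have

$$s\,e^{1/s}G(s)=\int_0^1e^{t/s}\big(F(t)-F(1)\big)\,dt-sF(1).$$

As $F(t)\ge F(1)>0$ on $(0,1]$, the right side is strictly decreasing in $s$. So there is $s_*\in[0,b]$ with $G>0$ on $(0,s_*)$ and $G<0$ on $(s_*,b)$.

For $d>0$, take $\zeta=(\mathbb I_{(0,s_*)}-\eta)\mathbb I_{(d,b)}$. Then $\zeta G\ge0$, and (15) forces $\zeta=0$ almost everywhere. As $d$ is arbitrary, $\eta=\mathbb I_{(0,s_*)}$. Hence $\Psi_\eta(\lambda)=\lambda/(1+s_*\lambda)$ and

$$F(1)=\mathbb E\Lambda_{s_*}^{-p}\le\kappa_p .$$

The optimality of the constant follows from lemmas 4.4 and 4.2, Fatou's lemma and (12). □

### 4.4 Proof of theorem 3.3

The first lemma shows that below the critical radius the local time is asymptotically deterministic, unless $q$ is very small.

**Lemma 4.5** *Assume $\limsup R_T/R_T^*<1$. Along any sequence with $T\to\infty$, $S\in\mathcal U_T(\delta,R_T)$ and $nh^2\ge\nu^{-5}$, one has $\psi_T(\lambda)\to\lambda$.*

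*Proof.* We have $|\dot U-\dot U_0|\le2R_T\le C\sqrt\nu$. So there is $x_T\asymp\sqrt\nu$ such that $\dot U(x)\operatorname{sgn}x\ge1$ for $|x|\ge x_T$, and $|\dot U(x)|\le C\sqrt\nu$ for $|x|\le x_T+1$. Since $\int e^{-U}=2Th/n\le2\nu^5T^{1-\gamma_0}$, it follows that

$$U(b)\ge(\gamma_0-1)\nu-C\sqrt\nu\qquad(|b|\le x_T).$$

We claim that for some $\epsilon>0$ and all large $T$,

$$U(a)-U(b)\le(1-\epsilon)\nu\quad\text{whenever $a$ lies between $0$ and $b$.}\tag{16}$$

Suppose that (16) fails for some $\epsilon\le1/5$. We may assume $|b|\le x_T$. Then $U(a)\ge(\gamma_0-2\epsilon)\nu\ge\nu/5$. The bound on $\dot U$ gives $|a|,|b-a|\ge c\sqrt\nu$, with $c$ independent of $\epsilon$. Moreover,

$$U_0(a)+2R_T|a|\ge(\gamma_0-2\epsilon)\nu,\qquad U_0(a)-U_0(b)+2R_T|b-a|\ge(1-\epsilon)\nu .$$

By (4), $R_T^*\le R_T+C\epsilon\sqrt\nu$. This is impossible for small $\epsilon$, which proves the claim.

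By (16) and the growth of $U$ beyond $x_T$, we have $\|\dot g_1\|_\infty\le C\sqrt\nu\,T^{1-\epsilon}$ and

$$m(|\dot g_1|)=2\int|x|e^{-U(x)}dx\le C\sqrt\nu/q.$$

Formula (7) with $f=1$ and lemma 4.1(i) now give

$$\mathbb E(\sigma_N-\sigma_0-T)^2\le N\,m(\dot g_1^2)\le C\nu\,T^{2-\epsilon}.$$

Thus $(\sigma_N-\sigma_0)/T\to1$ in probability. □

Next we decompose the error. Let $h\le w\le\nu h$ and $\theta_w=m(S\,\mathbb I_{J_w})/m(\mathbb I_{J_w})$. On $J_w$ we have $S-S(0)=O(w)$ and $e^{-U}=1+O(w)$, so

$$\theta_w-S(0)=\tfrac12\Omega_w(S)+O(w^2).\tag{17}$$

In particular $|\theta_w-S(0)|\le Cw$. By (2) and (3), $\sqrt n\,|\theta_h-S(0)|\le C\delta+o(1)$.

The function $f=(S-\theta_w)\mathbb I_{J_w}$ satisfies $m(f)=0$ and $|f|\le Cw$. By (7) and (8),

$$\int_0^T\mathbb I_{J_w}(X_t)\,dX_t-\theta_wA_T^w=Y_T+O(w^3),\qquad Y_t=\int_0^t(\mathbb I_{J_w}+\dot g_f)(X_u)\,dW_u,\tag{18}$$

where $\langle Y\rangle_t=(1+O(w^2))A_t^w$. Write $Y_t=\widetilde W_{\langle Y\rangle_t}$ for a Brownian motion $\widetilde W$, and put $W_a^*=\sup_{t\ge a/2}|\widetilde W_t|/t$. For $a\ge\nu^{-2}$, (18) and time inversion give

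$$|Z_w-\theta_w|\le2W_a^*+a^{-1/2}\ \text{ on }\{A_T^w\ge a\},\qquad \mathbb P(W_a^*>x)\le2e^{-ax^2/4}.\tag{19}$$

**Lemma 4.6** *For $h\le w\le\nu h$, put $n_w=2wN$ and*

$$\Xi_w=\sqrt{n_w}\,\Big(|Z_w-\theta_w|+\min\big(1,(A_T^w)^{-1/2}\big)\Big).$$

*Then $\mathbb P(\Xi_w>x)\le Cx^{-2}\ln x$ for $x\ge e$. Hence $\Xi_w$ has uniformly bounded moments of every order less than $2$.*

*Proof.* Since $\Xi_w\le3\nu\sqrt{n_w}$, we may assume $x\le3\nu\sqrt{n_w}$. Then $a=128\,n_wx^{-2}\ln x$ satisfies $a\ge\nu^{-2}\ge\sqrt w$. By lemma 4.1 and Markov's inequality,

$$\mathbb P(A_T^w<a)\le\mathbb P(\sigma_{Ca/w}\ge T)+2e^{-1/\sqrt w}\le Ca/n_w .$$

On $\{A_T^w\ge a\}$, (19) gives $\Xi_w\le2\sqrt{n_w}\,W_a^*+x/2$. This exceeds $x$ with probability at most $2x^{-2}$. □

On $\{A_T^h<\nu^{-4}h^{-2}\}$ we have $\nu h\le\nu^{-1}\min(1,(A_T^h)^{-1/2})$, which controls the bias of $Z_{\nu h}$. Therefore

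$$\sqrt n\,|S_T^*-S(0)|\le\Theta+\nu^{-1/2}\,\Xi_{\nu h}+C\nu^{-1}\Xi_h+C\delta+o(1),$$

where

$$\Theta=\sqrt n\,|Z_h-\theta_h|\,\mathbb I_{\{A_T^h\ge\nu^{-4}h^{-2}\}}\le\Xi_h .$$

By lemma 4.6, the variables $\Theta^r$ are uniformly integrable, and it suffices to bound $\limsup\mathbb E\Theta^r$ along an arbitrary sequence of pairs $(T,S)$ with $T\to\infty$. We pass to subsequences freely.

*Case 1: $nh^2<\nu^{-5}$.* Apply (19) with $a=\nu^{-4}h^{-2}\ge\nu n$. It gives $\mathbb E\Theta^2\le C/\nu\to0$.

*Case 2: $nh^2\ge\nu^{-5}$.* Now $n\to\infty$ and $N\to\infty$. Take $w=h$ in (18), and let $W^{(n)}_y=\widetilde W_{ny}/\sqrt n$, which is a standard Brownian motion. By the strong Markov property,

$$y\longmapsto\Big(\frac{\sigma_{Ny}-\sigma_0}T,\ \frac{Y_{\sigma_{Ny}}-Y_{\sigma_0}}{\sqrt n}\Big)$$

is a Lévy process. Its first coordinate is nonnegative with mean $y$. Lemma 4.1(ii) gives $\langle Y\rangle_{\sigma_{Ny}}/n\to y$ in probability, so its second coordinate is $W_y^{(n)}+o_{\mathbb P}(1)$.

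The values at $y=1$ are thus tight. Along a subsequence, the finite-dimensional distributions converge to those of a Lévy process $(\sigma^\infty,W^\infty)$, whose coordinates are a subordinator and a Brownian motion. The first has no Gaussian part and the second has no jumps, so they are independent by the Lévy–Khintchine formula. This device is familiar from null recurrent limit theory; see Höpfner and Löcherbach (2003).

The paths $W^{(n)}$ are tight in $C[0,\infty)$. The proof of lemma 4.2 therefore gives

$$(\ell_T/N,\,W^{(n)})\to(\Lambda,\,W^\infty)\quad\text{in law},$$

with $\Lambda$ independent of $W^\infty$. By lemma 4.1(ii), both $A_T^h/n$ and $\langle Y\rangle_T/n$ equal $(1+o_{\mathbb P}(1))\ell_T/N$. By (18),

$$\Theta\le\frac{\big|W^{(n)}_{\langle Y\rangle_T/n}\big|+o(1)}{A_T^h/n},$$

and the right side converges in law to $|W_\Lambda^\infty|/\Lambda$. On $\{\Lambda=\infty\}$ this ratio is read as $0$, which is justified by the tail bound in (19). Uniform integrability and independence give

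$$\limsup\mathbb E\Theta^r\le\mathbb E|\xi|^r\;\mathbb E\Lambda^{-r/2}.$$

By lemma 4.2, $\Lambda$ is also the limit in law of $\ell_T/N$ for the same drifts started at $0$. Theorem 3.2 and Fatou's lemma give $\mathbb E\Lambda^{-r/2}\le\kappa_{r/2}$, which proves the first assertion. Below the critical radius, lemma 4.5 gives $\Lambda=1$, which proves the second. □

### 4.5 Proof of theorem 3.4

*Lower bound.* Since $R=\infty$, we may use lemma 4.4 with $s=1$ and any $\gamma\in(\gamma_0,1)$. Under $\mathbb P_{u_T}$ with $|u_T|\le ch$, the nonincreasing function $t\mapsto N\Pi(Tt)$ has Laplace transform $N\psi(\lambda/T)/\lambda$, which tends to $1/(1+\lambda)$. Hence $N\Pi(T)\to e^{-1}$.

If $\sigma$ has a jump larger than $T$ in $(0,Ny]$, then $\ell_T\le Ny$. So $\ell_T/N$ is stochastically smaller than an exponential variable of rate $N\Pi(T)$, and

$$\mathbb E_{u_T}\Big(\frac{\ell_T}N+\varepsilon_T\Big)^{-1}\ge(e^{-1}-o(1))\ln\frac1{\varepsilon_T}=\Big(\frac{\gamma-\gamma_0}e-o(1)\Big)\nu .$$

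Insert this in (14), then let $v\to1$ and $\gamma\to1$. Since $1-\gamma_0=2(\beta-1)/(2\beta+1)$, the lower bound follows.

*Upper bound.* Fix $0<\epsilon<1/4$. Constants may now depend on $\epsilon$. We first show that

$$\mathbb P(\sigma_y-\sigma_0>t)\le\frac y{e(1-\epsilon)qt}+\frac1\epsilon\Big(\frac y{qt}\Big)^2.\tag{20}$$

The tail $\Pi$ is a mixture of the functions $e^{-at}$, it has integral $1/q$, and $e^{-at}\le1/(eat)$. Thus $\Pi(t)\le1/(eqt)$, and the first term in (20) bounds the probability of a jump larger than $(1-\epsilon)t$. If there is no such jump and $\sigma_y-\sigma_0>t$, the jumps $j_1,j_2,\dots$ satisfy $\sum_{i\ne k}j_ij_k\ge\epsilon t^2$. This sum has expectation $(y/q)^2$, so Markov's inequality gives the second term.

For $j\ge0$, put $y_j=(1+\epsilon)^j$, $x_j=y_j/N$, $w_j=\max(h,y_j^{-1/3})$ and

$$\hat Z_j=\frac1{2w_jy_j}\int_{\sigma_0}^{\sigma_{y_j}}\mathbb I_{J_{w_j}}(X_t)\,dX_t .$$

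Let $\pi_j$ be the fraction of $[(1-\epsilon)T,T]$ covered by $[\sigma_{y_j},\sigma_{y_{j+1}})$. Let $\pi_{-1}$ be the fraction covered by $[0,\sigma_1)$, and put $\hat Z_{-1}=0$. The estimator $\hat S=\sum_{j\ge-1}\pi_j\hat Z_j$ depends only on the path up to time $T$.

Set $\theta=m(S\,\mathbb I_{J_h})/(2h)$ and $\Delta_j=\hat Z_j-\theta$. Since $e^{-U(x)}=1+2S(0)x+O(x^2)$, we have $\theta=\theta_h+O(h^2)$, so $n(\theta-S(0))^2\le C$ by (17). By Jensen's inequality, it remains to bound $n\sum_j\mathbb E\,\pi_j\Delta_j^2$.

By (7), with $J=J_{w_j}$,

$$\hat Z_j=\frac{m(S\,\mathbb I_J)}{2w_j}+\frac1{2w_jy_j}\int_{\sigma_0}^{\sigma_{y_j}}(\mathbb I_J+\dot g_{S\mathbb I_J})(X_t)\,dW_t .$$

The first term is $\theta$ if $w_j=h$, and $\theta+O(w_j)$ otherwise. Let $A$ be the time spent in $J$ between $\sigma_0$ and $\sigma_{y_j}$. By (7), (8) and lemma 4.1(i),

$$\mathbb EA\le2w_jy_j(1+Cw_j),\qquad \mathbb EA^2\le C(w_jy_j)^2.$$

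The Itô isometry and the Burkholder–Davis–Gundy inequality then give

$$n\,\mathbb E\Delta_j^2\le\frac{d_j}{x_j},\qquad n\,(\mathbb E\Delta_j^4)^{1/2}\le\frac C{x_j},\qquad d_j=\begin{cases}1+Ch,&y_j\ge h^{-3},\\ Ch\,y_j^{1/3},&y_j<h^{-3}.\end{cases}$$

The terms with $x_j\ge1$ therefore sum to $O(1)$. The term $j=-1$ is $O(h)$, since $\mathbb E\pi_{-1}\le C/N$.

Now let $x_j<1$. The increment $\sigma_{y_{j+1}}-\sigma_{y_j}$ is independent of $\mathcal F_{\sigma_{y_j}}$ and has mean $\epsilon x_jT$. If $\sigma_{y_j}\le\epsilon T$, then $\pi_j>0$ requires this increment to exceed $(1-2\epsilon)T$. In any case, $\pi_j$ is at most the increment divided by $\epsilon T$. By (20),

$$\mathbb E\big(\pi_j\mid\mathcal F_{\sigma_{y_j}}\big)\le\frac{\epsilon x_j}{e(1-\epsilon)(1-2\epsilon)}+Cx_j^2+x_j\,\mathbb I_{\{\sigma_{y_j}>\epsilon T\}} .$$

Since $\mathbb P(\sigma_{y_j}>\epsilon T)\le Cx_j$, the Cauchy–Schwarz inequality yields

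$$n\,\mathbb E\,\pi_j\Delta_j^2\le\frac{\epsilon\,d_j}{e(1-\epsilon)(1-2\epsilon)}+Cx_j^{1/2}.$$

The terms $x_j^{1/2}$ with $x_j<1$, and the terms $d_j$ with $y_j<h^{-3}$, form bounded geometric sums. As $N\le CT$, at most $\ln(Th^3)/\ln(1+\epsilon)+C$ indices satisfy $h^{-3}\le y_j<N$. Hence

$$\limsup_{T\to\infty}\frac{\mathcal R_T^{(2)}(\hat S;\delta,\infty)}{\ln T}\le\frac{1-\gamma_0}e\cdot\frac\epsilon{(1-\epsilon)(1-2\epsilon)\ln(1+\epsilon)} .$$

Letting $\epsilon\to0$ completes the proof. □
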